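# A SHORT PROOF OF THE ERROR EXPANSION FOR THE m OUT OF n BOOTSTRAP VARIANCE OF A SAMPLE QUANTILE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung and Lee (2005) expanded the error of the $m$ out of $n$ bootstrap estimator of the variance of a sample quantile into an asymptotically normal term and a remainder. We give a short, self-contained proof of their theorem. A single inequality linearizes the quantile function for both the true variance and its estimator. The problem then reduces to a central limit theorem for a weighted sum of independent exponential variables. The bootstrap weights are never approximated and the sum defining the estimator is never truncated. We assume a finite absolute moment of some positive order, and a density that is positive and Lipschitz of order $\nu\in(0,1]$ near the quantile. The resample size may be any sequence $m\le n$ tending to infinity. The original theorem is the case $\nu>1/2$, $m\propto n^\lambda$, $0<\lambda<1$.

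*Key words and phrases:* $m$ out of $n$ bootstrap, sample quantile, spacings, variance estimation.

## 1. Introduction

Let $X_{(1)}\le\cdots\le X_{(n)}$ be the order statistics of independent observations $X_1,\ldots,X_n$ with distribution function $F$. Fix $p\in(0,1)$, and put $q=1-p$, $\xi_p=F^{-1}(p)$ and $r=[np]+1$, where $[x]$ is the largest integer not exceeding $x$. The quantity to be estimated is $\sigma_n^2=\mathrm{Var}(X_{(r)})$. Its $m$ out of $n$ bootstrap estimator is

$$\hat\sigma_m^2=\frac mn\sum_{j=1}^n(X_{(j)}-X_{(r)})^2w_{m,j},\qquad w_{m,j}=k\binom mk\int_{(j-1)/n}^{j/n}x^{k-1}(1-x)^{m-k}\,dx, \tag{1.1}$$

with $k=[mp]+1$.

For $m=n$, formulae of this kind go back to Maritz and Jarrett (1978) and Efron (1979). Ghosh *et al.* (1984) prove consistency for the median when $F$ has a positive continuous density there and $\mathbb E|X_1|^\eta<\infty$ for some $\eta>0$. They also show that some tail condition is needed; see also Babu (1986). Hall and Martin (1988) add a Lipschitz condition of order $\nu>1/2$ on the density, and obtain a normal limit with relative error of order $n^{-1/4}$. Liu and Yang (2012) give a counterpart for importance sampling.

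Under the conditions of Hall and Martin, Cheung and Lee (2005, Theorem 3.1) expand $\hat\sigma_m^2-\sigma_n^2$ for $m\propto n^\lambda$, $0<\lambda<1$, and deduce that a suitable $m$ improves on the rate $n^{-1/4}$. Banerjee and Chakrabarty (2025) use $n\hat\sigma_m^2$ to Studentize bootstrap quantiles, and take issue with the variance formula of Cheung and Lee. We shall prove Cheung and Lee's theorem, as stated for (1.1), by a short argument that uses no result from any of these papers.

Section 2 describes the earlier proof and identifies the ideas that we borrow. Section 3 states the theorem and its consequences, and Section 4 concludes. All proofs are in the Appendix.

## 2. The earlier proof

Cheung and Lee (2005) adapt the method of Hall and Martin (1988). We know of no shorter published proof of their theorem. It has four stages.

1. The weights $w_{m,j}$ are approximated by a normal density, using an Edgeworth expansion for the binomial distribution and Bernstein's inequality.
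2. The sum (1.1) is cut to a window around $r$. The discarded part is controlled through the sample extremes and the polynomial growth of $m$.
3. Rényi's representation and an expansion of $F^{-1}(e^{-x})$ break the central part into five sums, which are estimated separately.
4. An expansion of $\sigma_n^2$ is imported from Hall and Martin.

We keep one idea from that proof. A squared increment of the order statistics is split into deterministic, linear and quadratic parts in exponential variables, and Lyapounov's theorem is applied to the linear part.

Two other ingredients are classical. The first is the representation of uniform order statistics by exponential sums (Pyke (1965)). Exponential representations are used for linear combinations of order statistics by Chernoff *et al.* (1967), and a spacing estimator of the reciprocal density is studied by Bloch and Gastwirth (1968). The second is the bound on a quantile function implied by a fractional moment, which is familiar from work on moments of order statistics such as Bickel (1967).

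The simplification comes from two observations. First, the bound just mentioned holds for the empirical quantile function as well as the true one. A single inequality, Lemma A.2, therefore replaces stages 2 and 4 and the Taylor remainders of stage 3. Second, the $w_{m,j}$ form the distribution of a random index, and the variance of the linear part is exactly the expectation of a continuous function of two independent copies of that index. Weak convergence and a moment bound give its limit, so stage 1 is not needed.

## 3. m out of n bootstrap

THEOREM 3.1. *Suppose that $\mathbb E|X_1|^\eta<\infty$ for some $\eta>0$. Suppose that, in a neighbourhood of $\xi_p$, the derivative $f=F'$ exists and is Lipschitz of order $\nu\in(0,1]$, and that $f(\xi_p)>0$. If $m\le n$ and $m\to\infty$, then*

$$n^{3/2}m^{-1/4}(\hat\sigma_m^2-\sigma_n^2)=S_n+O_p(m^{-1/4-\nu/2}n^{1/2}), \tag{3.1}$$

*where $S_n$ converges in distribution to $N\big(0,\,2\pi^{-1/2}(pq)^{3/2}f(\xi_p)^{-4}\big)$.*

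As in the earlier proof, $S_n$ is an explicit linear form in exponential variables that represent the sample. It is given in (A.9).

For $\nu=\frac12+\varepsilon$ the remainder in (3.1) is $O_p(m^{-1/2-\varepsilon/2}n^{1/2})$. Taking $m\propto n^\lambda$ thus gives Theorem 3.1 of Cheung and Lee (2005). Their remainder has the further term $m^{1/4}n^{-1/2}$, which is dominated by this one when $m\le n$. Their choice of resample size also follows.

COROLLARY 3.1. *Under the conditions of Theorem 3.1,*

$$\hat\sigma_m^2/\sigma_n^2-1=O_p(m^{1/4}n^{-1/2}+m^{-\nu/2}).$$

*If $\nu=\frac12+\varepsilon$ with $\varepsilon\in(0,\frac12]$, the order of this bound is smallest for $m\propto n^{1/(1+\varepsilon)}$, when it is $n^{-(1+2\varepsilon)/(4+4\varepsilon)}$.*

The theorem allows $m=n$. For $\nu>1/2$ the remainder then tends to zero, and we recover the normal limit of $n^{5/4}(\hat\sigma_n^2-\sigma_n^2)$ due to Hall and Martin (1988).

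Two further points are verified in Appendix A.3. First, (3.1) remains true if the squares in (1.1) are centred at the bootstrap mean instead of $X_{(r)}$. Second, our proof gives $\sigma_n^2=n^{-1}pqf(\xi_p)^{-2}+O(n^{-1-\nu/2})$, whereas equation (A.8) of Cheung and Lee quotes the smaller error $O(n^{-3/2-\varepsilon})$. That smaller error fails for the double exponential median, but their theorem does not need it.

## 4. Conclusion

Under a fractional moment condition and a positive, locally Lipschitz density, the error of $\hat\sigma_m^2$ separates into two parts. The nonlinearity of $F^{-1}$ contributes a relative error of order at most $m^{-\nu/2}$, and Lemma A.2 is the only place where smoothness is used. The uniform spacings near rank $r$ contribute an asymptotically normal relative error of order $m^{1/4}n^{-1/2}$, whose analysis does not involve $F$. Treating the two separately shortens the proof and removes any condition on how fast $m$ grows, beyond $m\le n$.

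## Appendix

### A.1 *Proof of Theorem* 3.1

Write $Q=F^{-1}$, $a=1/f(\xi_p)$ and

$$R(u)=Q(u)-\xi_p-a(u-p),\qquad 0<u<1.$$

Let $\|\cdot\|_t$ be the $L^t$ norm. The letter $C$ denotes constants that depend only on $F$, $p$, $\eta$ and $\nu$. Let $V_N$ be the $([Np]+1)$-th smallest of $N$ independent uniform variables on $(0,1)$. We first record some standard properties of $V_N$.

LEMMA A.1. *As $N\to\infty$, $(N/pq)^{1/2}(V_N-p)$ converges in distribution to $N(0,1)$, and for each fixed $t\ge1$,*

$$\mathbb EV_N=p+O(N^{-1}),\qquad \mathrm{Var}(V_N)=pq/N+O(N^{-2}),$$

$$\|V_N-p\|_t=O(N^{-1/2}),\qquad \mathbb E\{V_N(1-V_N)\}^{-t}=O(1).$$

PROOF. Put $\ell=[Np]+1$, so that $\ell-1\le Np<\ell$. We have $\mathbb P(V_N\le u)=\mathbb P(K\ge\ell)$, where $K$ is binomial $(N,u)$. The central limit theorem for $K$ gives the normal limit. By Hoeffding's (1963) inequality, each of the events $\pm(K-Nu)\ge Nx$ has probability at most $e^{-2Nx^2}$ for $x>0$. Hence $\mathbb P(|V_N-p|>x)\le2e^{-2Nx^2}$, which bounds $\|V_N-p\|_t$.

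The law of $V_N$ is beta $(\ell,N+1-\ell)$, with mean $\mu=\ell/(N+1)$ and variance $\mu(1-\mu)/(N+2)$. It suffices to check the last bound for integer $t$. For large $N$ the expectation is then the ratio of beta functions $B(\ell-t,N+1-\ell-t)/B(\ell,N+1-\ell)$, which tends to $(pq)^{-t}$. □

LEMMA A.2. *There is an $N_0$ such that, for all $N\ge N_0$ and all nondecreasing $h:(0,1)\to(0,1)$,*

$$\|R(h(V_N))\|_2\le CM(N^{-1/2}+d)^{1+\nu},$$

*where $d=\sup_v|h(v)-v|$ and $M=1+\big\{\int_0^1|Q(h(v))|^\eta\,dv\big\}^{1/\eta}$.*

PROOF. Near $p$, the function $Q$ has bounded derivative $1/(f\circ Q)$, and this derivative is therefore Lipschitz of order $\nu$. So $|R(u)|\le C|u-p|^{1+\nu}$ in a neighbourhood of $p$. Outside that neighbourhood, $|u-p|$ is bounded below and $|R(u)|\le C(1+|Q(u)|)$. Thus

$$|R(u)|\le C|u-p|^{1+\nu}(1+|Q(u)|)\qquad\text{for all }u\in(0,1).$$

Since $g=Q\circ h$ is monotone, $|g|\ge|g(v)|$ throughout one of the intervals $(0,v]$ and $[v,1)$. Hence $v(1-v)|g(v)|^\eta\le\int_0^1|g|^\eta$, and so

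$$|R(h(v))|\le CM(|v-p|+d)^{1+\nu}\{v(1-v)\}^{-1/\eta}.$$

Put $v=V_N$. By the Cauchy–Schwarz inequality and $4(1+\nu)\le8$,

$$\|R(h(V_N))\|_2\le CM(\|V_N-p\|_8+d)^{1+\nu}\,\big\|\{V_N(1-V_N)\}^{-1/\eta}\big\|_4 .$$

Lemma A.1 completes the proof. □

*Reduction to the uniform distribution.* Let $Y_1,\ldots,Y_{n+1}$ be independent standard exponential variables and $\Gamma_j=Y_1+\cdots+Y_j$. The ratios $U_{(j)}=\Gamma_j/\Gamma_{n+1}$, $1\le j\le n$, are distributed as the order statistics of $n$ independent uniform variables (Pyke (1965)). We may therefore take $X_{(j)}=Q(U_{(j)})$.

Take $V_m$ independent of the $Y_i$ and set $J=\lceil nV_m\rceil$, so that $\mathbb P(J=j)=w_{m,j}$. Let $\mathbb E_*$ and $\|\cdot\|_*$ denote expectation and $L^2$ norm with the $Y_i$ held fixed. Then (1.1) reads

$$n\hat\sigma_m^2=m\|X_{(J)}-X_{(r)}\|_*^2.$$

We apply Lemma A.2 twice.

- Take $N=n$ and $h(v)=v$. Then $d=0$, and $M$ is finite by the moment condition.
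- Take $N=m$ and $h(v)=U_{(\lceil nv\rceil)}$, with the $Y_i$ fixed. Then $d$ is the Kolmogorov–Smirnov statistic of the uniform sample, so $d=O_p(n^{-1/2})$. Also $M=1+(n^{-1}\sum_j|X_{(j)}|^\eta)^{1/\eta}=O_p(1)$.

As $U_{(r)}$ has the law of $V_n$, and $m\le n$, these give

$$\|R(U_{(r)})\|_2=O(n^{-(1+\nu)/2}),\qquad \|R(U_{(J)})\|_*=O_p(m^{-(1+\nu)/2}). \tag{A.1}$$

Now $X_{(j)}=\xi_p+a(U_{(j)}-p)+R(U_{(j)})$. The triangle inequality for standard deviations gives $\sigma_n=a\,\mathrm{Var}(V_n)^{1/2}+O(n^{-(1+\nu)/2})$, so by Lemma A.1,

$$n\sigma_n^2=a^2pq+O(n^{-\nu/2}). \tag{A.2}$$

The triangle inequality for $\|\cdot\|_*$ gives

$$n^{1/2}\hat\sigma_m=a\,m^{1/2}\|U_{(J)}-U_{(r)}\|_*+O_p(m^{-\nu/2}). \tag{A.3}$$

*The uniform case.* Put $D=J-r$ and $s=n(pq/m)^{1/2}$. Since $m\le n$, we have $s^{-1}=O(m^{-1/2})$. Since $|D-n(V_m-p)|\le1$, Lemma A.1 shows that

$$D/s\xrightarrow{\mathcal D}N(0,1),\qquad \|D\|_4=O(s),\qquad \mathbb ED^2=s^2\{1+O(m^{-1/2})\}. \tag{A.4}$$

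Let $I$ be the set of the $|D|$ integers $i$ with $\min(J,r)<i\le\max(J,r)$, and let $W=\sum_{i\in I}(Y_i-1)$. Then $|\Gamma_J-\Gamma_r|=|D|+W$. Squaring and averaging over $J$ gives the identity

$$\Gamma_{n+1}^2\|U_{(J)}-U_{(r)}\|_*^2=\mathbb ED^2+2L+\mathbb E_*W^2, \tag{A.5}$$

where

$$L=\mathbb E_*(|D|W)=\sum_{i=1}^nc_i(Y_i-1),\qquad c_i=\mathbb E\big(|D|\,1\{i\in I\}\big).$$

The last term of (A.5) is nonnegative with mean $\mathbb E|D|$, so it is $O_p(s)$.

To find the variance of $L$, let $(D',I')$ be an independent copy of $(D,I)$. The sets $I$ and $I'$ share $\min(|D|,|D'|)$ points if $DD'>0$, and none otherwise. Hence

$$\sum_ic_i^2=\mathbb E\{|DD'|\,\#(I\cap I')\}=\mathbb E\psi(D,D'),\qquad \psi(x,y)=\max(xy,0)\min(|x|,|y|).$$

The function $\psi$ is continuous, homogeneous of degree three, and at most $|x|^3+|y|^3$. By (A.4), the variables $\psi(D/s,D'/s)$ are uniformly integrable and converge in distribution to $\psi(Z,Z')$, where $Z$ and $Z'$ are independent with the standard normal density $\phi$. For $x,y>0$ we have $\min(x,y)=\int_0^\infty1\{x>t\}1\{y>t\}\,dt$. Therefore

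$$s^{-3}\sum_ic_i^2\to\mathbb E\psi(Z,Z')=2\int_0^\infty\big(\mathbb E[Z1\{Z>t\}]\big)^2dt=2\int_0^\infty\phi(t)^2dt=\frac1{2\sqrt\pi}. \tag{A.6}$$

Moreover $0\le c_i\le\mathbb E|D|=O(s)$, so $\sum c_i^3/(\sum c_i^2)^{3/2}=O(s^{-1/2})\to0$. Lyapounov's theorem yields

$$s^{-3/2}L\xrightarrow{\mathcal D}N\big(0,1/(2\sqrt\pi)\big). \tag{A.7}$$

*Combining the estimates.* Divide (A.5) by $s^2$. Using (A.4), $L/s^2=o_p(1)$ and $\Gamma_{n+1}=n\{1+O_p(n^{-1/2})\}$, we find

$$(m/pq)\|U_{(J)}-U_{(r)}\|_*^2=1+2L/s^2+O_p(m^{-1/2}).$$

In particular the leading term of (A.3) is $O_p(1)$. Squaring (A.3) and subtracting (A.2) gives

$$n(\hat\sigma_m^2-\sigma_n^2)=2a^2pq\,L/s^2+O_p(m^{-\nu/2}). \tag{A.8}$$

Multiplying by $n^{1/2}m^{-1/4}=s^{1/2}(pq)^{-1/4}$ gives (3.1) with

$$S_n=2a^2(pq)^{3/4}s^{-3/2}L. \tag{A.9}$$

By (A.7), $S_n$ converges in distribution to $N(0,2\pi^{-1/2}(pq)^{3/2}a^4)$. □

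### A.2 *Proof of Corollary* 3.1

By (A.7), $L/s^2=O_p(m^{1/4}n^{-1/2})$. Dividing (A.8) by (A.2) gives the bound. Its first term increases with $m$ and its second decreases. They are equal at $m=n^{2/(1+2\nu)}=n^{1/(1+\varepsilon)}$, with common value $n^{-(1+2\varepsilon)/(4+4\varepsilon)}$. □

### A.3 *The two further points of Section* 3

Neither point is needed above.

Centring at the bootstrap mean lowers $n\hat\sigma_m^2$ by $m\{\mathbb E_*(X_{(J)}-X_{(r)})\}^2$. Lemma A.1 gives $\mathbb ED=O(n/m)$, and we have seen that $\|W\|_*=O_p(s^{1/2})$. So

$$|\mathbb E_*(U_{(J)}-U_{(r)})|\le(|\mathbb ED|+\|W\|_*)/\Gamma_{n+1}=O_p(m^{-3/4}).$$

By (A.1), the change in $n\hat\sigma_m^2$ is $O_p(m^{-1/2}+m^{-\nu})$, which the remainder in (A.8) absorbs.

For the second point, take $f(x)=e^{-|x|}/2$, $p=1/2$ and $n$ odd, so that $\nu=1$ and $a^2pq=1$. The variable $T=V_n-\frac12$ is symmetric with $\mathbb ET^2=1/\{4(n+2)\}$, and $\mathbb EQ(V_n)=0$. Also $|Q(V_n)|=-\log(1-2|T|)\ge2|T|+2T^2$. By Jensen's inequality,

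$$\sigma_n^2\ge4\mathbb ET^2+8\mathbb E|T|^3\ge(n+2)^{-1}+(n+2)^{-3/2}.$$

Together with (A.2), this shows that $\sigma_n^2-n^{-1}$ has exact order $n^{-3/2}$ along odd $n$.

## References

Babu, G. J. (1986). A note on bootstrapping the variance of sample quantile, *Annals of the Institute of Statistical Mathematics*, **38**, 439–443.

Banerjee, I. and Chakrabarty, S. (2025). CLT and Edgeworth expansion for m-out-of-n bootstrap estimators of the Studentized median, arXiv:2505.11725.

Bickel, P. J. (1967). Some contributions to the theory of order statistics, *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 575–591.

Bloch, D. A. and Gastwirth, J. L. (1968). On a simple estimate of the reciprocal of the density function, *Annals of Mathematical Statistics*, **39**, 1083–1085.

Chernoff, H., Gastwirth, J. L. and Johns, M. V. (1967). Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation, *Annals of Mathematical Statistics*, **38**, 52–72.

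Cheung, K. Y. and Lee, S. M. S. (2005). Variance estimation for sample quantiles using the m out of n bootstrap, *Annals of the Institute of Statistical Mathematics*, **57**, 279–290.

Efron, B. (1979). Bootstrap methods: another look at the jackknife, *Annals of Statistics*, **7**, 1–26.

Ghosh, M., Parr, W. C., Singh, K. and Babu, G. J. (1984). A note on bootstrapping the sample median, *Annals of Statistics*, **12**, 1130–1135.

Hall, P. and Martin, M. A. (1988). Exact convergence rate of bootstrap quantile variance estimator, *Probability Theory and Related Fields*, **80**, 261–268.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, **58**, 13–30.

Liu, J. and Yang, X. (2012). The convergence rate and asymptotic distribution of the bootstrap quantile variance estimator for importance sampling, *Advances in Applied Probability*, **44**, 815–841.

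Maritz, J. S. and Jarrett, R. G. (1978). A note on estimating the variance of the sample median, *Journal of the American Statistical Association*, **73**, 194–196.

Pyke, R. (1965). Spacings, *Journal of the Royal Statistical Society, Series B*, **27**, 395–449.
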